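\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\SR}{\mathbb{S}^{d-1}\times\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Se}{\mathcal{S}_{\mathrm{even}}}
\newcommand{\Rone}[1]{\overline{R}_1(#1)}
\newcommand{\Rnorm}[1]{\|#1\|_{\mathcal{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Finite Sample View of\\ Bounded Norm Infinite Width ReLU Nets:\\
A Short Proof of the $\cR$-norm Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

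\begin{document}
\maketitle

\begin{abstract}
Ongie, Willett, Soudry and Srebro determined the weight norm that a two-layer ReLU network of unbounded width, with a free linear unit, needs in order to approximate a function $f:\Rd\to\R$. It equals a semi-norm of $f$, the $\cR$-norm, defined through the Radon transform. We give a short, self-contained proof of this theorem for all functions and all dimensions. If networks of a given norm cannot approximate a continuous function, they already fail on a finite sample, and a separating hyperplane certifies the failure. Smoothing this certificate produces one of the test functions that define the $\cR$-norm. The proof uses Fourier inversion, dominated convergence and separation of convex sets in $\R^n$. It needs no measures on parameter space, and it quotes no theorem about the Radon transform.
\end{abstract}

\section{Introduction}

When a neural network is wide enough to fit any training set, its complexity is better measured by the magnitude of its weights than by their number \citep{bartlett,neyshabur}. One is then led to ask how large the weights must be in order to approximate a given function when width is free. This quantity is called the \emph{representational cost} of the function.

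For two-layer ReLU networks with one input, \citet{savarese} showed that the cost is essentially $\int|f''|$. For $d$ inputs the answer is the main theorem of \citet[Theorem 1]{ongie}. It says that if the biases and one linear unit are left unpenalized, then the cost $\Rone{f}$ equals a semi-norm $\Rnorm{f}$, which informally is
\begin{equation}\label{eq:informal}
\Rnorm{f}=\gamma_d\,\big\|\cR\{(-\Delta)^{(d+1)/2}f\}\big\|_1,
\qquad \gamma_d=\frac{1}{2(2\pi)^{d-1}}.
\end{equation}
Here $\cR$ is the Radon transform. The rigorous definition is a supremum over test functions, and we recall it in Section~\ref{sec:rnorm}.

The two sides of this equality are defined by finite networks and by smooth test functions. The original proof connects them through a third object, a measure on the non-compact space of ReLU units. Much of its effort goes into constructing that measure, discretizing it, and showing that it reproduces $f$. In this paper we connect the two sides directly:
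\begin{itemize}
\item A function is the image of a test function $\psi$ under the operator in the definition of the $\cR$-norm exactly when its correlations with the ReLU units are the values of $\psi$. This is a one-dimensional calculation. (Section~\ref{sec:radon})
\item Read in one direction, this equivalence gives $\Rnorm{f}\le\Rone{f}$. Read in the other, it turns a separating hyperplane on a finite sample into a test function, and gives $\Rone{f}\le\Rnorm{f}$. (Section~\ref{sec:rnorm})
\item The representation of $f$ by a unique even measure, formerly the main step of the proof, becomes a short corollary. (Section~\ref{sec:measures})
\end{itemize}
The proofs leading to the theorem are given in full in Appendices~\ref{app:lemmas} and~\ref{app:main}. Odd and even dimensions are treated together.

\subsection{Related Work}

The closest work is \citet{ongie}. The theorem and the definitions are theirs. So are the identity \eqref{eq:net} below, which is their Example~1, and the use of uniform Lipschitz bounds to pass from pointwise to locally uniform convergence. They derive \eqref{eq:net} from the decay and inversion theorem of \citet{solmon}; see also \citet{madych}. We prove the decay that we need by the standard method of cutting a Fourier multiplier into annuli \citep[Chapter~VI]{stein}.

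Several papers have since reworked and extended the characterization. \citet{parhi} treat powers of the ReLU using spline theory. \citet{bartolucci} simplify the function space construction using reproducing kernel Banach spaces and Radon inversion for Lizorkin distributions. \citet{unser} and \citet{neumayer} build Banach spaces on which the relevant operators are invertible. \citet{siegel} identify the semi-norm on bounded domains with a variation norm, using Prokhorov's theorem and the representation of \citeauthor{parhi}. Most recently, \citet{ongieparhi} recover the theorem within a general theory of weak* lower semicontinuous costs, with the Radon transform understood distributionally. These works have broader aims than ours, and they rely on spaces of measures or on a distributional theory of the Radon transform.

The convexity tools we use are classical. Separation combined with the Fourier transform along lines goes back to the density theorem of \citet{cybenko}, and smoothing the activation appears in \citet{leshno}. Dual descriptions of variation norms appear in \citet{kurkova} and \citet{bach}, and the finite sample dual problem for ReLU networks is central to \citet{pilanci}. Correlating a function with all ReLU units is a form of the ridgelet transform \citep{sonoda}. Our contribution is the observation that a smoothed finite sample certificate is exactly an admissible test function for the $\cR$-norm, and that this yields the whole theorem.

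\section{ReLU Networks of Unbounded Width}\label{sec:nets}

Fix $d\ge1$. For $(w,b)\in\SR$ let $r_{w,b}(x)=[w^\top x-b]_+$ denote a ReLU unit. A \emph{network} is a finite sum
\begin{equation}\label{eq:g}
g(x)=\sum_{i=1}^k a_i\,r_{w_i,b_i}(x)+v^\top x+c,
\end{equation}
and its cost is $\sum_i|a_i|$.\footnote{This is the weight decay penalty $\frac12\sum_i(a_i^2+\|w_i\|^2)$ minimized over the rescalings of each unit \citep{neyshabur}, because $\inf_{s>0}\frac12(a^2/s^2+s^2)=|a|$. It is the form of the cost used in \citet[Appendix B]{ongie}.} For $0\le M<\infty$, let $\cN_M$ be the set of functions that can be written as a network of cost at most $M$. This set is convex and is invariant under adding affine functions. The set $\cN_0$ consists of the affine functions. Following \citet{ongie}, the representational cost of an arbitrary $f:\Rd\to\R$ is
\begin{equation}\label{eq:cost}
\Rone{f}=\lim_{\eps\to0}\ \inf\left\{M:
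\begin{array}{l}
\text{some $g\in\cN_M$ has $g(0)=f(0)$ and}\\
|g(x)-f(x)|\le\eps\text{ whenever }\|x\|\le1/\eps
\end{array}\right\},
\end{equation}
with $\inf\emptyset=+\infty$. The infimum can only grow as $\eps$ decreases, so the limit exists in $[0,+\infty]$.

Although the linear unit is free, it cannot blow up along a convergent sequence.

\begin{lemma}\label{lem:lip}
If a sequence $g_n\in\cN_M$ converges at every point of $\mathbb{Q}^d$, then the $g_n$ have a common Lipschitz constant.
\end{lemma}

This lemma and the two in the next section are proved in Appendix~\ref{app:lemmas}.

\section{The dual Radon transform and ReLU units}\label{sec:radon}

The Radon transform and its dual are
\[
\cR\{u\}(w,b)=\int_{w^\top x=b}u(x)\,ds(x),\qquad
\cR^*\{\psi\}(x)=\int_{\Sph}\psi(w,w^\top x)\,dw,
\]
where $ds$ and $dw$ are surface measures (counting measures if $d=1$). A function on $\SR$ is \emph{Schwartz} if it is smooth and all of its derivatives, including the function itself, decay faster than every power of $|b|$. Let $\Se$ be the space of real Schwartz functions with $\psi(-w,-b)=\psi(w,b)$. The $\cR$-norm is built from the operator
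\[
T\psi:=-\gamma_d(-\Delta)^{(d+1)/2}\cR^*\{\psi\},\qquad\psi\in\Se,
\]
where $(-\Delta)^{s/2}$ multiplies the Fourier transform by $\|\xi\|^s$.

This operator is simple in the Fourier domain. Write $\widehat u(\xi)=\int u(x)e^{-i\xi^\top x}dx$ and $\widetilde\psi(w,\sigma)=\int\psi(w,b)e^{-i\sigma b}db$. The function $\widetilde\psi$ is again even and Schwartz. Fourier inversion in $b$, followed by evenness and polar coordinates, gives
\begin{align*}
\gamma_d\cR^*\{\psi\}(x)
&=\frac{1}{2(2\pi)^d}\int_{\Sph}\int_\R\widetilde\psi(w,\sigma)\,e^{i\sigma w^\top x}\,d\sigma\,dw\\
&=\frac{1}{(2\pi)^d}\int_{\Rd}\|\xi\|^{1-d}\,\widetilde\psi\big(\xi/\|\xi\|,\|\xi\|\big)\,e^{i\xi^\top x}\,d\xi,
\end{align*}
and both integrals converge absolutely. Multiplying the Fourier transform by $-\|\xi\|^{d+1}$, we get
\begin{equation}\label{eq:symbol}
T\psi(x)=\frac{1}{(2\pi)^d}\int_{\Rd}m(\xi)\,e^{i\xi^\top x}\,d\xi,
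\qquad\text{where}\quad m(\sigma w)=-\sigma^2\,\widetilde\psi(w,\sigma).
\end{equation}
By evenness, the formula for $m$ holds for all $w\in\Sph$ and all real $\sigma$. Since $m$ is integrable, $T\psi$ is continuous. The function $m$ is continuous but need not be smooth at the origin. It does vanish there to second order, and this gives enough decay to integrate $T\psi$ against functions of linear growth.

\begin{lemma}\label{lem:decay}
For each $\psi\in\Se$ there is a constant $C$ such that $|T\psi(x)|\le C(1+\|x\|)^{-d-2}$ for all $x$.
\end{lemma}

The next lemma describes $T$ in terms of ReLU units alone. We write $\ip{h}{u}=\int_{\Rd}h(x)u(x)\,dx$.

\begin{lemma}\label{lem:key}
Let $\psi\in\Se$, and let $u$ be continuous with $\int(1+\|x\|)|u(x)|\,dx<\infty$. Then
\[
u=T\psi\quad\Longleftrightarrow\quad\ip{r_{w,b}}{u}=\psi(w,b)\ \text{ for all }(w,b)\in\SR.
\]
\end{lemma}

\section{From finite samples to the $\cR$-norm}\label{sec:rnorm}

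Moving the operators in \eqref{eq:informal} onto a test function leads to the following definition.

\begin{definition}[\citealp{ongie}]
For Lipschitz $f:\Rd\to\R$, let
\begin{equation}\label{eq:rnorm}
\Rnorm{f}=\sup\big\{\ip{f}{T\psi}:\psi\in\Se,\ \|\psi\|_\infty\le1\big\}.
\end{equation}
For every other $f$, let $\Rnorm{f}=+\infty$.
\end{definition}

The integrals in \eqref{eq:rnorm} converge absolutely by Lemma~\ref{lem:decay}. For networks they are explicit. By Lemmas~\ref{lem:decay} and~\ref{lem:key} we have $\ip{r_{w,b}}{T\psi}=\psi(w,b)$. Since $\psi$ is even and
\begin{equation}\label{eq:odd}
r_{w,b}(x)-r_{-w,-b}(x)=w^\top x-b,
\end{equation}
it follows that $T\psi$ is orthogonal to all affine functions. Every network \eqref{eq:g} therefore satisfies
\begin{equation}\label{eq:net}
\ip{g}{T\psi}=\sum_{i=1}^k a_i\,\psi(w_i,b_i).
\end{equation}
This bounds the $\cR$-norm of a network by its cost.

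For the opposite bound we use the other implication in Lemma~\ref{lem:key}, which lets us choose $u$ first and read off $\psi$. Taking $u$ to be a sum of small bumps gives the following inequality, proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:sample}
Let $x_1,\dots,x_n\in\Rd$ and $\lambda\in\R^n$, and suppose that the functional $\Lambda(h)=\sum_j\lambda_jh(x_j)$ vanishes on affine functions. If $\Rnorm{f}<\infty$, then
\[
\Lambda(f)\le\Rnorm{f}\,\sup_{(w,b)\in\SR}|\Lambda(r_{w,b})|.
\]
\end{proposition}

So no linear test on finitely many points can separate $f$ from the networks of cost $\Rnorm{f}$. Together with \eqref{eq:net}, this gives the theorem.

\begin{theorem}[\citealp{ongie}, Theorem 1]\label{thm:main}
For every $d\ge1$ and every $f:\Rd\to\R$,
\[
\Rone{f}=\Rnorm{f}.
\]
Thus the cost is finite exactly when $f$ is Lipschitz and the supremum in \eqref{eq:rnorm} is finite. In that case $f$ is a locally uniform limit of networks of cost at most $\Rnorm{f}$.
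\end{theorem}

The proof is in Appendix~\ref{app:main}. The simplest nontrivial sample already shows how test functions arise.

\begin{example}
Let $\Lambda(h)=h(z)-2h(0)+h(-z)$ be a second difference. Then
$\Lambda(r_{w,b})=\big[\,|w^\top z|-|b|\,\big]_+$.
This tent function is even, compactly supported and of height $\|z\|$. It lacks only smoothness to belong to $\Se$, and we gain smoothness by replacing the three sample points with bumps. The resulting inequality is $|f(z)-2f(0)+f(-z)|\le\|z\|\,\Rnorm{f}$.
\end{example}

\section{Consequences and Discussion}

\subsection{Representation by measures}\label{sec:measures}

For a finite signed measure $\alpha$ on $\SR$ with total variation $\|\alpha\|_1$, define the infinite-width network
\[
h_\alpha(x)=\int\big(r_{w,b}(x)-r_{w,b}(0)\big)\,d\alpha(w,b).
\]
Call $\alpha$ \emph{even} if it is invariant under $(w,b)\mapsto(-w,-b)$. In Appendix~\ref{app:measures} we deduce from Theorem~\ref{thm:main} the other descriptions of $\overline R_1$ given by \citet[Lemmas 1, 6 and 10]{ongie}.

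\begin{corollary}\label{cor:measure}
For every $f:\Rd\to\R$ we have $\Rone{f}=\inf\{\|\alpha\|_1: f-h_\alpha\text{ is affine}\}$. When this is finite, there is exactly one even $\alpha$ for which $f-h_\alpha$ is affine, and it attains the infimum.
\end{corollary}

\subsection{Comparison with the original proof}

The argument of \citet[Appendices A--C]{ongie} has two stages. The first converts \eqref{eq:cost} into a minimization over even measures. It uses tightness, Prokhorov's theorem for signed measures, and approximation by discrete measures. The second matches these measures with functions of finite $\cR$-norm. It uses Solmon's theorem, the Riesz representation theorem, the mapping and inversion theorems for the Radon transform on Schwartz space, and the fact that harmonic tempered distributions are polynomials.

Our proof of Theorem~\ref{thm:main} quotes none of these results. The first stage disappears, because separation in $\R^n$ produces finite networks directly. There is also no candidate function $h_\alpha$ to compare with $f$, so no null space has to be identified. What remains of the second stage is contained in Lemmas~\ref{lem:decay} and~\ref{lem:key}, which we prove from scratch.

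Avoiding tightness has a further benefit, since bounded cost and convergence do not imply it. The networks $r_{w,-n}-n$ have cost one and equal $w^\top x$ on the ball of radius $n$, yet their measures $\delta_{(w,-n)}$ escape to infinity. The extraction of a tight subsequence in \citet[Lemma 4]{ongie} therefore needs more than the uniform Lipschitz bound invoked there. Corollary~\ref{cor:measure} confirms that their formula for $\overline R_1$ in terms of measures is correct.

\appendix
\section*{Appendices}

\section{Networks and test functions}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Write $g_n$ in the form \eqref{eq:g} with cost at most $M$ and linear weight $v_n$. Then $g_n(x)-v_n^\top x$ is $M$-Lipschitz. For each coordinate vector $e_j$ this gives $|v_n^\top e_j|\le M+|g_n(e_j)-g_n(0)|$, which is bounded in $n$. Hence $M+\sup_n\|v_n\|$ is a finite common Lipschitz constant.
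\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Choose a smooth $\chi\ge0$ supported in $[1,2]$ with $\int_0^\infty\chi(s)\,ds/s=1$. Insert $1=\int_0^\infty\chi(\|\xi\|/t)\,dt/t$ into \eqref{eq:symbol}, exchange the integrals (recall that $m\in L^1$), and substitute $\xi=t\eta$. This gives
\[
T\psi(x)=\int_0^\infty t^{d+1}k_t(tx)\,dt,
\qquad\text{where}\quad
\widehat{k_t}(\eta)=-\chi(\|\eta\|)\,\|\eta\|^2\,\widetilde\psi\big(\eta/\|\eta\|,\,t\|\eta\|\big).
\]
Each $\widehat{k_t}$ is smooth and supported in the fixed annulus $1\le\|\eta\|\le2$. Differentiating it in $\eta$ produces bounded functions of $\eta$, nonnegative powers of $t$, and derivatives of $\widetilde\psi$ evaluated at $\sigma=t\|\eta\|\ge t$. Since $\widetilde\psi$ is Schwartz, $\widehat{k_t}$ and each of its derivatives are $O((1+t)^{-d-3})$, uniformly in $\eta$ and $t>0$. Integrating by parts up to $d+3$ times in the inverse Fourier integral yields
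\[
|k_t(y)|\le C\,(1+t)^{-d-3}(1+\|y\|)^{-d-3}.
\]
Now use $(1+t)(1+t\|x\|)\ge1+t(1+\|x\|)$ and substitute $s=t(1+\|x\|)$:
\[
|T\psi(x)|\le\frac{C}{(1+\|x\|)^{d+2}}\int_0^\infty\frac{s^{d+1}}{(1+s)^{d+3}}\,ds.
\]
The last integral is finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $w$ and let $p=\cR\{u\}(w,\cdot)$. By Fubini's theorem, $p$ is defined almost everywhere, $\int(1+|t|)|p(t)|\,dt<\infty$, and
\[
\widehat p(\sigma)=\widehat u(\sigma w),\qquad
q(b):=\ip{r_{w,b}}{u}=\int_b^\infty(t-b)\,p(t)\,dt.
\]
So $q'$ is absolutely continuous, $q''=p$ almost everywhere, and $q(b)\to0$ as $b\to+\infty$. The function $\psi(w,\cdot)$ also tends to zero at $+\infty$, and no nonzero affine function does. Therefore
\[
q=\psi(w,\cdot)
\iff p=\partial_b^2\psi(w,\cdot)\ \text{a.e.}
\iff \widehat u(\sigma w)=-\sigma^2\widetilde\psi(w,\sigma)\ \text{for all }\sigma\in\R.
\]
The last condition holds for every $w$ exactly when $\widehat u=m$. Both $u$ and $T\psi$ are continuous and integrable, and $\widehat{T\psi}=m$ by \eqref{eq:symbol}. So this is equivalent to $u=T\psi$.
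\end{proof}

\section{Smoothing a certificate and proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $B=\max_j\|x_j\|$ and $S=\sup_{w,b}|\Lambda(r_{w,b})|$. Since $\Lambda$ vanishes on constants and each unit is $1$-Lipschitz, $S\le B\sum_j|\lambda_j|<\infty$. Let $\rho\ge0$ be a smooth radial function of integral one, supported in the ball of radius $\delta$. Define
\[
u(x)=\sum_j\lambda_j\,\rho(x_j-x),\qquad \psi(w,b)=\ip{r_{w,b}}{u}.
\]
For every continuous $h$ we have $\ip{h}{u}=\Lambda(h*\rho)$. We check four properties of $\psi$.
\begin{itemize}
\item \emph{It is smooth.} As $\rho$ is radial, $\psi(w,b)=\sum_j\lambda_j\,\phi(w^\top x_j-b)$, where $\phi(t)=(r_{e_1,0}*\rho)(te_1)$ is a smooth function of one variable.
\item \emph{It is even.} If $h$ is affine, then so is $h*\rho$, and hence $\ip{h}{u}=0$. Now apply \eqref{eq:odd}.
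\item \emph{It has compact support.} It vanishes for $b>B+\delta$, since then $r_{w,b}=0$ on the support of $u$. By evenness it also vanishes for $b<-B-\delta$.
\item \emph{It satisfies $\|\psi\|_\infty\le S$.} Indeed, $\psi(w,b)=\int\Lambda(r_{w,\,b+w^\top y})\,\rho(y)\,dy$.
\end{itemize}
Thus $\psi\in\Se$, and Lemma~\ref{lem:key} gives $u=T\psi$. By \eqref{eq:rnorm} and the linearity of $T$,
\[
\Lambda(f*\rho)=\ip{f}{u}=\ip{f}{T\psi}\le\Rnorm{f}\,S.
\]
Since $f$ is continuous, the left side tends to $\Lambda(f)$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The inequality $\Rnorm{f}\le\Rone{f}$.}
Suppose $\Rone{f}<M<\infty$. By \eqref{eq:cost} there are $g_n\in\cN_M$ with $g_n(0)=f(0)$ and $g_n\to f$ pointwise. By Lemma~\ref{lem:lip} they have a common Lipschitz constant $L$. So $f$ is Lipschitz, and $|g_n(x)|\le|f(0)|+L\|x\|$. For $\psi\in\Se$ with $\|\psi\|_\infty\le1$, Lemma~\ref{lem:decay}, dominated convergence and \eqref{eq:net} give
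\[
\ip{f}{T\psi}=\lim_{n\to\infty}\ip{g_n}{T\psi}\le M.
\]
Hence $\Rnorm{f}\le M$, and we let $M$ decrease to $\Rone{f}$.

\medskip
\emph{The inequality $\Rone{f}\le\Rnorm{f}$.}
Suppose $M=\Rnorm{f}<\infty$, and enumerate $\mathbb{Q}^d$ as $x_1,x_2,\dots$. We claim that for each $n$, the vector $(f(x_j))_{j\le n}$ lies in the closure of the convex set $\{(g(x_j))_{j\le n}:g\in\cN_M\}\subset\R^n$. If not, a separating hyperplane gives a functional $\Lambda(h)=\sum_{j\le n}\lambda_jh(x_j)$ with
\[
\Lambda(f)>\sup_{g\in\cN_M}\Lambda(g).
\]
The affine functions form a subspace contained in $\cN_M$. Since $\Lambda$ is bounded above on this subspace, it vanishes there. Also $\pm Mr_{w,b}\in\cN_M$, so $\Lambda(f)>M\sup_{w,b}|\Lambda(r_{w,b})|$. This contradicts Proposition~\ref{prop:sample} and proves the claim.

We can therefore choose $g_n\in\cN_M$ with $|g_n(x_j)-f(x_j)|\le1/n$ for all $j\le n$. By Lemma~\ref{lem:lip}, the functions $g_n-f$ have a common Lipschitz constant. They tend to zero on a dense set, and hence uniformly on every ball. The networks $g_n+f(0)-g_n(0)$ lie in $\cN_M$, agree with $f$ at the origin, and also converge to $f$ uniformly on every ball. So $\Rone{f}\le M$, and the last assertion of the theorem holds as well.
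\end{proof}

\section{Proof of Corollary~\ref{cor:measure}}\label{app:measures}

\begin{proof}
The integrand defining $h_\alpha(x)$ is $1$-Lipschitz in $x$ and at most $\|x\|$ in absolute value. So $h_\alpha$ is Lipschitz. If $f-h_\alpha$ is affine, then Lemma~\ref{lem:decay}, Fubini's theorem and \eqref{eq:net} give
\begin{equation}\label{eq:alpha}
\ip{f}{T\psi}=\ip{h_\alpha}{T\psi}=\int\psi\,d\alpha\qquad\text{for all }\psi\in\Se.
\end{equation}
Hence $\Rone{f}=\Rnorm{f}\le\|\alpha\|_1$. An even measure annihilates odd functions, and Schwartz functions are dense in $C_0(\SR)$. So at most one even measure satisfies \eqref{eq:alpha}.

Conversely, suppose $\Rnorm{f}<\infty$. For a real Schwartz function $\psi$ let $\psi^+$ be its even part, so that $\|\psi^+\|_\infty\le\|\psi\|_\infty$. The functional $\psi\mapsto\ip{f}{T\psi^+}$ has norm $\Rnorm{f}$ with respect to $\|\cdot\|_\infty$, and it vanishes on odd functions. By density and the Riesz representation theorem, it is integration against an even measure $\alpha$ with $\|\alpha\|_1=\Rnorm{f}$. Applying \eqref{eq:alpha} to $h_\alpha$ shows that $\Rnorm{f-h_\alpha}=0$. By the last assertion of Theorem~\ref{thm:main}, $f-h_\alpha$ is a locally uniform limit of affine functions, and so it is affine.
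\end{proof}

\end{document}
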